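# THE OPTIMAL DIMENSION-FREE RATE OF MATRIX–VECTOR METHODS FOR LINEAR PROGRAMS WITH A UNIQUE SADDLE POINT

Claude

*Autonomous unpublished manuscript*

This paper shows that the quadratic dependence on the condition number in Korpelevich's rate for linear programming is unavoidable in a global, dimension-free estimate. This holds for every method that accesses the constraint matrix only through products with vectors.

Suppose that a linear program with matrix $A$ has a unique saddle point. Let $B$ be the optimal basis matrix and $\kappa=\|A\|\|B^{-1}\|$. By [1, Theorem 3], the extragradient method finds the optimal basis in finitely many iterations. After that, with a suitable step, each iteration multiplies the squared error by at most $1-1/(4\kappa^2)$. It is proposed in [1] to finish the computation by conjugate gradients. Indeed, once the basis is known, $O(\kappa\ln(1/\varepsilon))$ matrix–vector products give relative error $\varepsilon$, and this order is optimal for linear systems [2, 3]. Restarts yield a similar square-root acceleration for linear programs in terms of a sharpness constant [4]. One might therefore expect a better method to replace $\kappa^2$ by $\kappa$ from the first iteration, at least on problems that are far from degenerate.

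We prove that this is impossible. Normalize $\|A\|\le1$, and let $\chi$ bound the ratio of the largest to the smallest positive number among the optimal primal and dual variables and slacks. For $\kappa\ge5$ and $\chi\ge2$, the worst-case number of products required by the best deterministic or randomized method is

- $\Theta(\chi\kappa^2\ln(1/\varepsilon))$ to reach relative distance $\varepsilon\le2^{-12}$ from the saddle point, if the dimension is unrestricted;
- $\Theta(\chi\kappa^2\ln n)$ to find the optimal basis of an $n\times n$ problem, if $n\ge(\chi\kappa^2)^8$.

The constants are absolute, and the hard problems in the first statement have size polynomial in $\chi\kappa/\varepsilon$. Thus finding the basis costs order $\kappa^2\ln n$ even when all positive variables and slacks lie between 1 and 2. The upper bounds are attained by the extragradient method with a modified projection, without restarts or momentum.

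The closest earlier upper bound is due to Xiong [5]. For standard-form programs with a unique optimum, he shows that the restarted primal-dual hybrid gradient method has a final stage whose length is linear in $\|A\|\|B^{-1}\|$. His bound for finding the basis contains the ratio of the $\ell_1$-norm of the solution to its least positive component, so it grows at least linearly with the dimension. Other bounds on the identification time, which also cover degenerate problems, are given in [6–8]. The lower bounds in [2–4] come from unconstrained linear problems and are linear in the condition number. Those for matrix games in [9, 10] concern the dependence on the accuracy and do not involve the optimal basis.

Several tools are borrowed. The extragradient method with a proximal map is known (see [11]), as is the derivation of geometric convergence from an error bound [12]. Chain-structured matrices are the usual source of lower bounds [13, 14]. Our chain poses a continuous version of the pointer chasing problem [15], and we analyze it with a truncated likelihood ratio, an idea used for eigenvector problems in [16]. The main difficulty is that the constraints $x,y\ge0$ and the bound $\chi$ are not invariant under rotations, so the usual way of hiding a chain does not apply.

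## 1. A Global Convergence Theorem for a Modified Extragradient Method

**1.** We write $(\cdot,\cdot)$ for the scalar product, $[\cdot,\cdot]$ for concatenation, $[\cdot]^+$ for the componentwise positive part, and $e$ for a vector of ones. Norms are Euclidean or spectral. For an $n\times m$ matrix $A$, consider the dual problems

$$\min\{(c,x):A^Tx\ge b,\ x\ge0\},\qquad \max\{(b,y):Ay\le c,\ y\ge0\}. \tag{1}$$

Put $u=[x,y]$ and $T(u)=[c-Ay,\ A^Tx-b]$. The linear part $H$ of $T$ is skew-symmetric, and $\|H\|=\|A\|$. A point $u^*$ is a saddle point of the Lagrange function exactly when $u^*$ and $s^*=T(u^*)$ are nonnegative and orthogonal.

Let $S$ be the support of $u^*$, which we call the optimal basis. Let $B$ be the submatrix of $A$ whose rows and columns are given by the supports of $x^*$ and $y^*$. If the saddle point is unique, then $u^*+s^*>0$ and $B$ is square and nonsingular (see [1]). Conversely, these two properties imply uniqueness: by complementary slackness, any saddle point $u$ vanishes outside $S$ and solves the nonsingular system $T(u)_S=0$.

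We denote by $\mathcal P(\kappa,\chi)$ the class of problems (1), of all dimensions, such that:

a) $\|A\|\le1$, and the saddle point $u^*$ is unique and nonzero;

b) $\|B^{-1}\|\le\kappa$;

c) $1\le u_i^*+s_i^*\le\chi$ for all $i$.

Necessarily $\kappa,\chi\ge1$. Every problem with a unique nonzero saddle point enters one of these classes after we divide $A,b,c$ by $\|A\|$ and then multiply $b,c$ by a positive number.

**2.** Define the continuous function

$$\pi(t)=\begin{cases}[t]^+,&-\chi/2\le t\le\chi,\\ (2t+\chi)/3,&\text{otherwise},\end{cases}$$

and apply it to vectors componentwise. We consider the process

$$\bar u^k=\pi\big(u^k-\tfrac12T(u^k)\big),\qquad u^{k+1}=\pi\big(u^k-\tfrac12T(\bar u^k)\big). \tag{2}$$

With $[\cdot]^+$ in place of $\pi$, this is the method of [1] with step $1/2$. One iteration uses four products with $A$ or $A^T$. The process requires the bound $\chi$, but not $\kappa$.

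**Theorem 1.** *Under assumptions a)–c), for every starting point and every $k\ge0$,*

$$\|u^{k+1}-u^*\|^2\le\Big(1-\frac1{32\chi\kappa^2}\Big)\|u^k-u^*\|^2.$$

**Proof.** Introduce the convex functions

$$g(t)=\begin{cases}\chi|t|+t^2/2,&t<0,\\0,&0\le t\le\chi,\\(t-\chi)^2/2,&t>\chi,\end{cases}\qquad G(u)=\sum_ig(u_i).$$

The number $\pi(t)$ minimizes $g(z)+(z-t)^2$ over $z$. We need two properties of $g$. The first is

$$-st-g(t)=g(s)\qquad\text{whenever }-s\in\partial g(t). \tag{3}$$

Indeed, such a pair is of one of three kinds: $t=-a$, $s=\chi+a$ with $a>0$; or $t=\chi+a$, $s=-a$ with $a>0$; or $s,t\in[0,\chi]$ with $st=0$. In each case (3) follows by substitution. The second property is

$$g(t)+st\ge\frac{t^2}{2\chi}\qquad\text{for all real }t\text{ and }1\le s\le\chi. \tag{4}$$

For $t<0$ the left side is at least $t^2/2$. For $0\le t\le\chi$ it is at least $t$. For $t=\chi+a>\chi$ it is at least $\chi+a+a^2/2$. Each of these bounds implies (4).

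Write $u,\bar u,u'$ for $u^k,\bar u^k,u^{k+1}$, and put

$$\bar s=T(u)+2(\bar u-u),\qquad s'=T(\bar u)+2(u'-u).$$

By (2), $-\bar s\in\partial G(\bar u)$ and $-s'\in\partial G(u')$. Skew-symmetry gives $(T(\bar u),\bar u-u^*)=(s^*,\bar u)$. Hence the decrease $\Delta=\|u-u^*\|^2-\|u'-u^*\|^2$ equals

$$\begin{aligned}\Delta&=\|u-u'\|^2+(T(\bar u)-s',u'-u^*)\\
&=\|u-\bar u\|^2+\|u'-\bar u\|^2+(T(\bar u)-T(u),u'-\bar u)\\
&\quad+(\bar s,u'-\bar u)+(s^*,\bar u)+(s',u^*-u').\end{aligned}$$

Since $\|H\|\le1$, the first three terms of the last expression sum to at least $\frac34\|u-\bar u\|^2$. By convexity, $(\bar s,u'-\bar u)\ge G(\bar u)-G(u')$. Applying (3), and then (4) together with c) and $g\ge0$, we obtain

$$\begin{aligned}\Delta&\ge\tfrac34\|u-\bar u\|^2+\{G(\bar u)+(s^*,\bar u)\}+\{G(s')+(u^*,s')\}\\
&\ge\tfrac34\|u-\bar u\|^2+\frac1{2\chi}\big(\|\bar u_{S^c}\|^2+\|s'_S\|^2\big).\end{aligned} \tag{5}$$

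It remains to bound the error by the three norms in (5). We have

$$T(\bar u)_S=H_{SS}(\bar u-u^*)_S+H_{SS^c}\bar u_{S^c},\qquad\|H_{SS}^{-1}\|\le\kappa,$$

so that $\|\bar u-u^*\|\le\kappa\|T(\bar u)_S\|+2\kappa\|\bar u_{S^c}\|$. The map $\pi$ is nonexpansive, and therefore $\|u'-\bar u\|\le\frac12\|u-\bar u\|$. It follows that $\|T(\bar u)_S\|\le\|s'_S\|+3\|u-\bar u\|$, and

$$\|u-u^*\|\le\kappa\big(4\|u-\bar u\|+\|s'_S\|+2\|\bar u_{S^c}\|\big).$$

The Cauchy inequality and (5) now give $\|u-u^*\|^2\le\kappa^2(64/3+10\chi)\Delta\le32\chi\kappa^2\Delta$. ∎

**Observation.** The unmodified method has no dimension-free global rate on these classes. Take $m=l$, $n=l+1$ and

$$A=\frac1{\sqrt2}\begin{pmatrix}I\\e^T/\sqrt l\end{pmatrix},\qquad b=\frac e{\sqrt2},\qquad c=\Big[\frac e{\sqrt2},\ \sqrt{l/2}+1\Big].$$

This problem belongs to $\mathcal P(\sqrt2,1)$, with $x^*=[e,0]$ and $y^*=e$. Run the method of [1] from zero with any step $0<\alpha<1$. By symmetry, $x^k=[X_ke/\sqrt l,\ Z_k]$, and for certain numbers $a_k$,

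$$X_{k+1}=[X_k+a_k]^+,\qquad Z_{k+1}=[Z_k+a_k-\alpha]^+.$$

Thus $|X_k-Z_k|\le k$. For $k\le\sqrt l/2$ we get

$$\|x^k-x^*\|^2=(\sqrt l-X_k)^2+Z_k^2\ge l/8=\|u^*\|^2/16.$$

## 2. A Lower Bound for All Matrix–Vector Methods

**1.** A *method with $k$ products* is given $b,c,\kappa,\chi$ and the dimensions. It requests at most $k$ products $Ay$ or $A^Tx$, with arbitrary real vectors chosen adaptively, and then returns an answer. It may use randomization and arbitrary measurable operations, but has no other access to $A$. This includes the extragradient and primal-dual hybrid gradient methods with any rules for steps, momentum and restarts. It also includes their combinations with conjugate gradients on trial bases.

**Theorem 2.** *Let $\kappa\ge5$, $\chi\ge2$, and let $k\ge0$ be an integer. There is a random problem in $\mathcal P(\kappa,\chi)$, with nonrandom $b,c$ and nonrandom size*

$$m=n\le16(\chi\kappa^2)^6\,2^{192k/(\chi\kappa^2)}, \tag{6}$$

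*such that the following holds for every method with $k$ products. If the method returns a point $u$, then with probability at least $0.99$,*

$$\|u-u^*\|\ge\frac1{64}\,2^{-48k/(\chi\kappa^2)}\,\|u^*\|. \tag{7}$$

*If the method returns a set of indices, then with probability at least $0.99$ this set is not the optimal basis.*

The proof has three parts. We first construct a chain of sign vectors that can be uncovered only one at a time. We then encode the chain in a system $(M+\eta I)v\approx f$, where $M$ is skew-symmetric, $v$ is a sign vector, and $\eta$ is of order $1/(\chi\kappa^2)$. Finally, we turn this system, whose condition number is of order $\chi\kappa^2$, into a problem of $\mathcal P(\kappa,\chi)$ whose optimal basis records $v$.

**2.** Let integers $L\ge1$, $D\ge3$ and a number $\nu$ satisfy

$$0<\nu\le1/D,\qquad D\ge1280L^3\ln(1/\nu). \tag{8}$$

In particular, $D\ge1280L^3$. Put $\sigma_0=e/\sqrt D\in\mathbb R^D$, and let $\sigma_1,\dots,\sigma_L$ be independent and uniform on $\{\pm1/\sqrt D\}^D$. Given these vectors, choose orthogonal $D\times D$ matrices $O_1,\dots,O_L$ independently, with $O_t$ distributed according to Haar measure conditioned on the event

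$$\mathcal E_t:\quad\|O_t\sigma_{t-1}-\sigma_t\|\le\nu. \tag{9}$$

The tolerance $\nu$ is essential. With exact equality, one generic product would give a linear equation that determines the pair of sign vectors up to a common sign.

In one *round*, a procedure names, for every $t$, two vectors to be multiplied by $O_t$ and two to be multiplied by $O_t^T$. It then receives all the results.

**Lemma.** *Assume (8). Suppose that after $k<L$ rounds a procedure returns vectors $\zeta_t\in\mathbb R^D$, $k<t\le L$. With probability at least $1-\nu$,*

$$(\zeta_t,\sigma_t)^2\le\tfrac12\|\zeta_t\|^2\qquad\text{for all }t>k.$$

**Proof.** By conditioning on its random choices, we may assume that the procedure is deterministic. We also give it additional information. In round $j$, the products with $O_t$ and $O_t^T$ for $t>j$ are carried out one at a time; we call them *hidden products*. Then $\sigma_j$ and the whole matrix $O_j$ are disclosed, and the procedure computes the other products of the round itself.

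The argument of a product with $O_t$ is assigned to level $t-1$, and its result to level $t$. For $O_t^T$ the levels are interchanged. The output $\zeta_t$ is assigned to level $t$. We record the arguments and results of hidden products, and finally the outputs, one vector at a time. For $1\le t\le L$, let $V_t$ be the span of the vectors recorded so far at level $t$, and put

$$h_t=\|P_{V_t}\sigma_t\|^2,$$

where $P_V$ is the orthogonal projection onto $V$. The numbers $h_t$ never decrease, and $\dim V_t\le8k+1\le8L$. No vector is added to $V_t$ after $\sigma_t$ is disclosed.

Set $\tau=1/(16L)$, and stop the process as soon as some $h_t$ exceeds $\tau$. It suffices to show that this happens with probability at most $\nu$. Each recorded vector changes only one space, so at the moment of stopping exactly one $h_t$ exceeds $\tau$.

*Change of measure.* Let $\mathbf P$ be the law of the process. Define a second law $\mathbf P_0$ as follows. The vectors $\sigma_t$ have the same distribution, but hidden products are answered with independent Haar matrices that are independent of all the $\sigma_t$. At its disclosure, $O_j$ is drawn from Haar measure conditioned on its hidden products and on $\mathcal E_j$. The condition $\mathcal E_j$ is omitted if it has conditional probability zero.

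For fixed $\sigma=(\sigma_t)$, let

$$\Lambda_t=\frac{\mathrm{Haar}(\mathcal E_t\mid\text{completed hidden products with }O_t,O_t^T)}{\mathrm{Haar}(\mathcal E_t)}.$$

Under $\mathbf P$, given $\sigma$ and the history, the undisclosed matrices are independent. Each has Haar distribution conditioned on its own hidden products and on its event (9). By Bayes' formula, the next result of a hidden product with $O_t$ or $O_t^T$ has conditional density $\Lambda_t^{\rm new}/\Lambda_t^{\rm old}$ with respect to $\mathbf P_0$. Disclosures have the same conditional law under both measures. For fixed $\sigma$, our rule is a bounded stopping time. Consequently, $\sigma$ and the stopped history have joint density $\Lambda=\prod_t\Lambda_t$ with respect to $\mathbf P_0$. There are no hidden products with $O_1$, so $\Lambda_1=1$.

*Estimate of one factor.* Let $F_d(s)$ be the probability that a uniform unit vector in $\mathbb R^d$ lies within distance $s$ of a fixed unit vector. For $d\ge3$ and $0\le s\le2$,

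$$F_d(s)=C_d\int_0^sz^{d-2}(1-z^2/4)^{(d-3)/2}dz,\qquad C_d^{-1}=\int_0^\pi\sin^{d-2}z\,dz.$$

The constants $C_d$ increase with $d$. Since $\nu\le1/D$,

$$F_d(s)\le\frac{C_ds^{d-1}}{d-1},\qquad \mathrm{Haar}(\mathcal E_t)=F_D(\nu)\ge\frac{C_D\nu^{D-1}}{2(D-1)}. \tag{10}$$

Consider the moment of stopping, and fix $t\ge2$ with $\Lambda_t>0$. The completed hidden products determine $O_t$ on a subspace $X\subset V_{t-1}$ of dimension $\ell\le4L$, with image $Y\subset V_t$. Conditioned on these products alone, a Haar matrix is a uniformly distributed isometry from $X^\perp$ onto $Y^\perp$. Put

$$\theta=\max\{\|P_X\sigma_{t-1}\|^2,\ \|P_Y\sigma_t\|^2\}.$$

Projecting (9) onto $Y$ shows that these two norms differ by at most $\nu$. Hence

$$\theta\le\min\{h_{t-1},h_t\}+2\nu\le2\tau. \tag{11}$$

The vectors $O_tP_{X^\perp}\sigma_{t-1}$ and $P_{Y^\perp}\sigma_t$ both have length at least $\sqrt{1-\theta}$. For unit vectors $\phi,\phi'$ and positive $a,a'$, we have

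$$\|a\phi-a'\phi'\|^2=(a-a')^2+aa'\|\phi-\phi'\|^2.$$

The conditional probability of $\mathcal E_t$ is therefore at most $F_{D-\ell}(\nu/\sqrt{1-\theta})$. Now use (10), (11), $\ell\le(D-1)/2$ and $-\ln(1-\theta)\le\theta+\theta^2$:

$$\Lambda_t\le4\nu^{-\ell}(1-\theta)^{-D/2}\le\nu^{-5L}\exp\Big(\frac D2\min\{h_{t-1},h_t\}+2D\tau^2\Big). \tag{12}$$

In the last step we also used $4\exp(D\nu)\le1/\nu$.

*Multiplication of the factors.* In each pair $h_{t-1},h_t$, bound the minimum by the member farther from the index at which $h$ is largest. This gives

$$\sum_{t=2}^L\min\{h_{t-1},h_t\}\le\sum_{t=1}^Lh_t-\max_th_t.$$

At the moment of stopping, $\max_th_t\ge\tau/2+(2L)^{-1}\sum_th_t$. Put $\rho=1-1/(2L)$. Since $2L\tau^2-\tau/4=-1/(128L)$, it follows from (12) that, on the event that the process is stopped,

$$\Lambda\le\nu^{-5L^2}\exp\Big(-\frac D{128L}\Big)\exp\Big(\frac{\rho D}2\sum_th_t\Big). \tag{13}$$

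We bound the $\mathbf P_0$-expectation of the last factor. It can only increase if we let the process run to its end without stopping. Do so, and then disclose $\sigma_{k+1},\dots,\sigma_L$ in order. Under $\mathbf P_0$, each $\sigma_t$ is independent of the history preceding its disclosure. That history determines the final space $V_t$ and the final values of $h_1,\dots,h_{t-1}$.

For a fixed subspace $V$ and an independent standard Gaussian vector $\psi$, the inequality $\cosh z\le\exp(z^2/2)$ yields

$$\begin{aligned}\mathbf E\exp\Big(\frac{\rho D}2\|P_V\sigma_t\|^2\Big)&=\mathbf E\exp\big(\sqrt{\rho D}\,(P_V\psi,\sigma_t)\big)\\
&\le\mathbf E\exp\Big(\frac\rho2\|P_V\psi\|^2\Big)=(2L)^{\dim V/2}.\end{aligned}$$

Conditioning successively for $t=L,\dots,1$, we find that the last factor in (13) has expectation at most $(2L)^{4L^2}\le\nu^{-4L^2}$. By (8), the probability of stopping under $\mathbf P$ is at most

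$$\nu^{-9L^2}\exp\big(-D/(128L)\big)\le\nu^{L^2}\le\nu.\qquad∎$$

**3. Proof of Theorem 2.** Choose the parameters

$$\eta=\frac4{\chi\kappa^2},\quad p=\Big\lfloor\frac{\chi\kappa^2}{48}\Big\rfloor,\quad r=\Big\lfloor\frac kp\Big\rfloor+2,\quad L=pr-1,\quad D=2^{14}(pr)^4,$$

$$N_t=2^{\,r-1-\lfloor t/p\rfloor}\ \ (0\le t\le L),\qquad n_0=D\sum_{t=0}^LN_t=Dp(2^r-1),\qquad\nu=\frac1{\chi\kappa^2n_0}.$$

Since $\chi\kappa^2\ge50$, we have $p\ge1$, $\chi\kappa^2\le96p$ and $p\eta\le1/12$. Also $k<p(r-1)\le L$. Since $pr\ge2$,

$$\ln(1/\nu)\le\ln(96\cdot2^{14})+6\ln(pr)+r\ln2\le11pr.$$

Thus (8) holds and $\nu<0.01$. Take $\sigma_t$ and $O_t$ as in the lemma.

*The linear system.* For $1\le t\le L$ put

$$\beta_t=\frac\eta{\sqrt{N_{t-1}N_t}}\sum_{i=t}^LN_i.$$

The sum is at most $2pN_t$, so $\beta_t\le2p\eta\le1/6$. Define an operator on vectors $a=[a_0,\dots,a_L]$, $a_t\in\mathbb R^D$, by

$$(M_0a)_t=\beta_{t+1}O_{t+1}^Ta_{t+1}-\beta_tO_ta_{t-1},$$

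omitting the terms with indices out of range. It is skew-symmetric, and $\|M_0\|\le1/3$.

Let $U$ be the isometry into $\mathbb R^{n_0}$ that replaces each block $a_t$ by $N_t$ copies of $a_t/\sqrt{N_t}$. Put

$$M=UM_0U^T,\qquad v=U\big[\sqrt{DN_0}\,\sigma_0,\dots,\sqrt{DN_L}\,\sigma_L\big].$$

All components of $v$ equal $\pm1$. With $\beta_{L+1}=0$, the choice of $\beta_t$ gives

$$\beta_{t+1}\sqrt{N_{t+1}}-\beta_t\sqrt{N_{t-1}}+\eta\sqrt{N_t}=0,\qquad1\le t\le L.$$

Hence, if in $(M+\eta I)v$ we replace $O_t\sigma_{t-1}$ by $\sigma_t$ and $O_t^T\sigma_t$ by $\sigma_{t-1}$, we obtain the nonrandom vector

$$f=U\big[\eta n_0(DN_0)^{-1/2}\sigma_0,\ 0,\dots,0\big].$$

By (9), each of the two families of replacements causes an error of norm at most $\nu\sqrt{n_0}/6$. Therefore

$$(M+\eta I)v=f+\xi,\qquad\|\xi\|\le\nu\sqrt{n_0}/3. \tag{14}$$

*The basis matrix.* Let $N$ be the least even integer with $N\ge9\kappa^2$. Then $N+2\le10\kappa^2$. Let $J:\mathbb R^{n_0}\to\mathbb R^{Nn_0}$ replace each component $a$ by $N/2$ copies of $a/\sqrt N$ and $N/2$ copies of $-a/\sqrt N$. Thus $J^TJ=I$ and $J^Te=0$. Since $(N-1)n_0$ is even, we can fix a nonrandom skew-symmetric matrix $\Omega$ with $\Omega J=0$ and $\Omega^T\Omega=I-JJ^T$. Set

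$$K=\begin{pmatrix}JMJ^T+\kappa^{-1}\Omega&\kappa^{-1}J\\-\kappa^{-1}J^T&-M\end{pmatrix}.$$

This matrix is skew-symmetric. Because $M$ occurs with opposite signs in the diagonal blocks, the off-diagonal blocks of $K^TK$ cancel:

$$K^TK=\kappa^{-2}I+\begin{pmatrix}JM^TMJ^T&0\\0&M^TM\end{pmatrix}.$$

It follows that

$$\|K^{-1}\|\le\kappa,\qquad\|K\|\le(1/25+1/9)^{1/2}<1/2. \tag{15}$$

*The linear program.* Let $n=(N+2)n_0$. Write vectors in $\mathbb R^n$ as $z=[w,\lambda',\lambda'']$, where $w\in\mathbb R^{Nn_0}$ and $\lambda',\lambda''\in\mathbb R^{n_0}$, and define $Wz=[w,\lambda'-\lambda'']$. Put

$$\omega=\tfrac38\chi\kappa,\qquad\gamma=\tfrac38\chi-\tfrac32\eta,\qquad\hat c=\Big[-\frac{3\chi}{4\kappa}\Omega e-\omega Jf,\ \ \tfrac32f\Big].$$

The data of the problem are

$$A=-W^TKW,\qquad c=-b=W^T\hat c+\gamma[0,e,e]. \tag{16}$$

The vectors $b,c$ are nonrandom. Since $\|W\|^2=2$, (15) gives $\|A\|\le1$. The matrix $A$ is skew-symmetric, so at a point $[z,z]$ both halves of $T$ equal

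$$W^T(KWz+\hat c)+\gamma[0,e,e]. \tag{17}$$

We now find the saddle point. Put

$$w^\circ=\tfrac34\chi e+\omega Jv,\qquad\lambda^\circ=\tfrac32v.$$

Using $\omega\eta=3/(2\kappa)$ and (14), we compute

$$K[w^\circ,\lambda^\circ]+\hat c=[0,-\gamma v]+[\omega J\xi,\ -\tfrac32\xi].$$

Let $[w^*,\lambda^*]$ be the solution of $K[w^*,\lambda^*]+\hat c=[0,-\gamma v]$. By (14) and (15),

$$\|[w^*,\lambda^*]-[w^\circ,\lambda^\circ]\|\le2\kappa\omega\|\xi\|\le\tfrac14\chi\kappa^2\nu\sqrt{n_0}\le\tfrac14. \tag{18}$$

Since $\omega/\sqrt N\le\chi/8$, the components of $w^\circ$ lie in $[5\chi/8,\,7\chi/8]$. By (18) and $\chi\ge2$, those of $w^*$ lie in $[1,\chi]$. Likewise, $\lambda_i^*$ has the sign of $v_i$, and $5/4\le|\lambda_i^*|\le7/4$.

Set $z^*=[w^*,[\lambda^*]^+,[-\lambda^*]^+]$. At $z=z^*$ the vector (17) equals

$$[0,\ \gamma(e-v),\ \gamma(e+v)].$$

It vanishes on the support of $z^*$, and all its other components equal $2\gamma=3\chi/4-3\eta\in[1,\chi]$. Thus $u^*=[z^*,z^*]$ is a saddle point satisfying c). Its matrix $B$ is obtained from $-K$ by permuting rows and columns and changing their signs. By (15), $B$ is nonsingular and $\|B^{-1}\|\le\kappa$. The saddle point is therefore unique, and every realization of (16) belongs to $\mathcal P(\kappa,\chi)$.

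For the size, we use $p\le\chi\kappa^2/48$ and $r^4\le21\cdot2^r$:

$$n\le10\kappa^2\cdot2^{14}p^5r^42^r\le(\chi\kappa^2)^64^r.$$

Since $r\le2+96k/(\chi\kappa^2)$, this gives (6).

*The error of a method.* A product with $A$ or $A^T=-A$ requires two products with $M$, namely $MJ^Tw$ and $M(\lambda'-\lambda'')$, together with operations involving nonrandom matrices. It can therefore be carried out in one round. So a method with $k$ products defines a procedure of the kind considered in the lemma.

The optimal basis determines $v$, and hence $\sigma_L$. A method that returns the correct basis thus allows the procedure to return $\zeta_L=\sigma_L$. By the lemma, this has probability at most $\nu$.

Suppose instead that the method returns $u=[x,y]$, and let $w$ be the first block of $x$. Apply the lemma to the blocks $\zeta_t$, $t>k$, of $U^TJ^Tw$. The corresponding blocks of $U^TJ^Tw^\circ$ are $\omega\sqrt{DN_t}\,\sigma_t$. The last $p$ levels satisfy $t>k$ and $N_t=1$. With probability at least $1-\nu$, each of their vectors $\sigma_t$ has squared distance at least $1/2$ from the span of $\zeta_t$. In that case

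$$\|w-w^\circ\|^2\ge\tfrac12\omega^2Dp\ge1.$$

Together with (18), this gives

$$\|u-u^*\|^2\ge\|w-w^*\|^2\ge\tfrac14\omega^2Dp=\tfrac9{256}\chi^2\kappa^2Dp.$$

On the other hand, $\|u^*\|^2\le2n\chi^2\le20\chi^2\kappa^2Dp\,2^r$. Hence

$$\frac{\|u-u^*\|^2}{\|u^*\|^2}\ge2^{-10-r}\ge2^{-12-96k/(\chi\kappa^2)},$$

which is (7). ∎

## 3. The Cost of Finding the Saddle Point and the Optimal Basis

We now combine the two theorems. Let $Q_\varepsilon$ be the least $k$ for which some method with $k$ products returns a point satisfying $\|u-u^*\|\le\varepsilon\|u^*\|$, with probability at least $1/2$, on every problem in $\mathcal P(\kappa,\chi)$. Let $Q^{\rm bas}_n$ be the corresponding number for returning the optimal basis on every $n\times n$ problem in this class.

**Theorem 3.** *Let $\kappa\ge5$ and $\chi\ge2$.*

*a) If $0<\varepsilon\le2^{-12}$, then*

$$\frac{\chi\kappa^2}{96}\log_2\frac1\varepsilon\le Q_\varepsilon\le4\Big\lceil64\chi\kappa^2\ln\frac1\varepsilon\Big\rceil.$$

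*The lower bound already holds for problems of size $m=n\le(\chi\kappa^2)^6\varepsilon^{-3}$.*

*b) If $n\ge(\chi\kappa^2)^8$, then*

$$\frac{\chi\kappa^2}{1536}\log_2n\le Q^{\rm bas}_n\le4\big\lceil32\chi\kappa^2\ln(9n\chi^2)\big\rceil.$$

*Both upper bounds are attained by the deterministic process (2) started from zero.*

**Proof.** The upper bound in a) follows from Theorem 1. If $k$ is smaller than the stated lower bound, the right side of (7) exceeds $\sqrt\varepsilon\,\|u^*\|/64\ge\varepsilon\|u^*\|$. By Theorem 2, a method with $k$ products then succeeds with probability at most $0.01$ on the random problem, and hence on some realization of it. By (6), this realization has size at most $16(\chi\kappa^2)^6\varepsilon^{-2}\le(\chi\kappa^2)^6\varepsilon^{-3}$.

In b), we have $\|u^*\|^2\le2n\chi^2$. After $\lceil32\chi\kappa^2\ln(9n\chi^2)\rceil$ iterations, Theorem 1 gives $\|u^k-u^*\|<1/2$. By assumption c), we then have $S=\{i:u_i^k>1/2\}$.

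Finally, let $k\le\chi\kappa^2(\log_2n)/1536$. The right side of (6) is at most $(\chi\kappa^2)^7n^{1/8}\le n$. Enlarge the problem of Theorem 2 to size exactly $n$ by adjoining independent one-dimensional problems with $A=b=c=1$. The result belongs to $\mathcal P(\kappa,\chi)$, and its optimal basis determines that of the original problem. Theorem 2 gives the lower bound. ∎

**Observation 1.** Consider the finite method proposed in [1], in which an iterative stage finds the basis and a linear solver finishes the computation. Take $\chi=2$, $\kappa\ge5$, $n\ge(2\kappa^2)^8$ and relative accuracy $1/n$. Conjugate gradients on the normal equations complete the second stage in $O(\kappa\ln n)$ products. By Theorem 3, the first stage requires order $\kappa^2\ln n$ products in the worst case, whichever matrix–vector method is used for it. Accelerating the second stage therefore does not change the order of the worst-case total.

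**Observation 2.** Some restriction on $\chi$ in the lower bounds is necessary. If $\chi=1$, then $u^*+T(u^*)=e$. This is a linear system with matrix $I+H$, whose singular values lie in $[1,\sqrt2]$. It can be solved with $O(\ln(1/\varepsilon))$ products for any $\kappa$.
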